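# Computational Limits of Universal Optimality in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hladík and Tětek showed that a minimum spanning tree can be released privately, in polynomial time, with error within an $O(\log n)$ factor of the best possible on the given graph. This guarantee, called universal optimality, holds under both the $\ell_1$ and the $\ell_\infty$ neighbor relation.

We show that a small change to the relation or to the problem makes it intractable. We determine the exponent of the best efficiently achievable factor in three settings, under pure differential privacy with fixed $\varepsilon\le 1$.

1. Suppose that each user contributes weight along a directed route, a relation between $\ell_1$ and $\ell_\infty$. For minimum spanning trees, the factor $O(n\log n)$ is achievable. The factor $n^{1-\gamma}$ is not, for any $\gamma>0$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
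2. Under the $\ell_p$ relation with $p>1$, consider finding a subgraph of minimum degree at least three whose heaviest edge is as light as possible. The best factor is $n^{1-1/p}$ up to logarithms, assuming the randomized Exponential Time Hypothesis.
3. For directed bottleneck paths, the exponent $1-1/p$ is optimal among mechanisms with worst-case polynomial running time, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.

## 1 Introduction

In many private graph problems the graph is public and only the edge weights are sensitive [Sea16], as with a road map and the traffic on it. A mechanism is *universally optimal up to a factor $f$* if, on every graph, its worst-case error over the weights is within $O(f)$ of that of the best private mechanism for that graph.

Hladík and Tětek [HT25] brought this notion from distributed computing [HWZ21] to differential privacy. For the minimum spanning tree (MST), they gave polynomial-time mechanisms with $f=\log n$ under both the $\ell_1$ and the $\ell_\infty$ neighbor relation. They also suggested that their approach should carry over to other graph problems.

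With unlimited time, universal optimality is always attainable, since a mechanism can be chosen separately for each graph. The question is whether it is attainable *efficiently* whenever the non-private problem is easy. In this paper, we show that it is not, under standard complexity assumptions. Throughout, $\varepsilon\le1$ is fixed, $\gamma>0$ is arbitrarily small, and privacy is pure unless stated otherwise.

We first keep the neighbor relation and change the problem. In the *bottleneck core* problem, we seek a subgraph of minimum degree at least three whose heaviest edge is as light as possible. Such subgraphs appear in a robust variant of single-linkage clustering [Lin72]. With two in place of three, an optimal answer is the first cycle that Kruskal's algorithm meets. We construct bounded-degree undirected graphs on which the optimal error under $\ell_\infty$ is $O(\log n)$. Yet no efficient mechanism achieves error $o(n)$ on them, assuming the randomized Exponential Time Hypothesis (ETH).

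We then turn to the classical *bottleneck path* problem in directed graphs. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, mechanisms with worst-case polynomial time cannot achieve the factor $n^{1-\gamma}$ under $\ell_\infty$. The time restriction matters: given a bound on the number of paths, a mechanism with expected polynomial time has small error on our hard instances.

Finally, we keep the MST problem and change the relation. In a road network, $\ell_1$ protects a user's current location. If we protect a whole trip, and streets may be one-way, the factor $n^{1-\gamma}$ is unachievable unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the same assumption, $n^{1/2-\gamma}$ is unachievable for approximate privacy with $\delta\le n^{-1/2}$.

One simple mechanism matches the exponent of all three pure-privacy lower bounds (Table 1).

### 1.1 Technical Overview

**An accurate mechanism is a good guesser.** Each solution of a bottleneck problem is the only good answer for some weights near zero. By group privacy, an $\ell_\infty$-private mechanism with error $R$, run on zero weights, outputs *every* solution with probability $e^{-O(R+1)}$. On a graph with $N$ solutions, the exponential mechanism has $R=O(\log N)$. We therefore want graphs that have few solutions, one of which is hard to find. For cores, we encode a formula so that $N\le n$ and one solution is its satisfying assignment.

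**How to hide a path when all paths can be listed?** Simple paths can be listed in time $N\cdot\mathrm{poly}(n)$, so this argument fails for them. Instead, we chain $k$ small puzzles so that a path can go deeper only by solving the current one. If each puzzle has exactly one solution, then $\log N$ is much smaller than $k$. A good mechanism then guesses $k$ hard bits with probability $2^{-o(k)}$. A hybrid argument shows that probability $4\cdot2^{-k}$ already gives short proofs of unsatisfiability.

**Hiding a neighbor.** For the MST, we hide a long route. If it exists, one user can influence $k$ separate choices, and privacy forces large error on random weights. If it does not exist, all routes are short and little noise is needed. Measuring the error of a near-optimal mechanism reveals which case holds.

### 1.2 Related Work

| problem | relation | achievable factor | unachievable factor | assumption |
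|---|---|---|---|---|
| MST [HT25] | $\ell_1,\ell_\infty$ | $O(\log n)$ | | |
| MST | routes | $O(n\log n)$ | $n^{1-\gamma}$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| bottleneck core | $\ell_p$, $p>1$ | $O(n^{1-1/p}\log n)$ | $o(n^{1-1/p}/\log n)$ | randomized ETH |
| bottleneck path | $\ell_p$, $p>1$ | $O(n^{1-1/p}\log n)$ | $n^{1-1/p-\gamma}$ | $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$ |

*Table 1: Universal optimality in polynomial time under pure privacy. The last lower bound is for worst-case time. The other two also cover expected time.*

**Private spanning trees.** Sealfon [Sea16] analyzed the mechanism that adds Laplace noise to all weights. Pagh, Retschmeier, Wu and Zhang [PRWZ25] gave nearly tight worst-case bounds for approximate privacy under $\ell_\infty$. Imola, Pagh and Retschmeier [IPR26] gave tight ones under $\ell_1$, along with lower bounds for well-connected topologies. These lower bounds, like those of [HT25], are information-theoretic. We know of no earlier computational lower bound for universal optimality in this model.

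**Computational hardness in differential privacy.** Classical hardness results rest on cryptography [DNRRV09]. Georgiev and Hopkins [GH22] and Kamath, Kumar and Manurangsi [KKM26] derive hardness from group privacy, and our Lemma 4.4 uses the same idea. In our reductions the hard instance lies entirely in the public graph, and the optimization problem is easy for all weights. Xiao and Tao [XT08] showed that computing sensitivity can be NP-hard, whereas our MST bound applies to every efficient mechanism, whether or not it computes a sensitivity. On the positive side, Chen, Sridharan and Steurer [CSS26] efficiently obtain a privacy cost that scales with the intrinsic dimension for several structured problems.

**Tools from complexity theory.** The core construction adapts hardness proofs for enumeration [LLR80, KSS00]. Our path gadget is a solution-preserving version of the reduction of Fortune, Hopcroft and Wyllie [FHW80], with a simplified form of their switch. The tree of gadgets in Section 4.3 comes from Björklund, Husfeldt and Khanna [BHK04]. Lemma 4.7 combines ideas from selectivity [HNOS96] and from the study of SAT solvers with tiny success probability [PP10, Dru13].

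### 1.3 Future work

Our lower bounds do not cover shortest-path trees or matchings with additive costs, which [HT25] propose as next steps. We also leave open undirected bottleneck paths, and polynomial hardness for routes when all streets are two-way.

## 2 Preliminaries

The public topology $G$ has $n$ vertices, $m$ edges and edge set $E$. The private input is $w\in\mathbb R^E$, and algorithms receive rational weights. We write $\mathbf 1_F$ for the indicator vector of $F\subseteq E$. The parameters $\varepsilon\in(0,1]$, $\gamma>0$ and $p\ge1$ are fixed rationals, with $p=\infty$ allowed. Hidden constants may depend on them.

### 2.1 Differential Privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-private for a relation $\sim$ if
$$\Pr[\mathcal A(G,w)\in S]\le e^\varepsilon\Pr[\mathcal A(G,w')\in S]+\delta$$
for all $G$, all $S$ and all $w\sim w'$. *Private* alone means $\delta=0$. In that case, $j$ neighbor steps change any probability by a factor of at most $e^{j\varepsilon}$ (*group privacy*).

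We write $w\sim_p w'$ if $\|w-w'\|_p\le1$. A *road network* is a connected simple graph whose edges have public directions, and a *route* is a simple directed path. We write $w\sim_{\rm rt}w'$ if $w-w'=\sum_Q c_Q\mathbf 1_Q$, where $Q$ ranges over routes and $\sum_Q|c_Q|\le1$. Single edges are routes, so $\sim_1$ implies $\sim_{\rm rt}$, which implies $\sim_\infty$.

### 2.2 Problems

Each problem has a family of nonempty edge sets, called *solutions*, none of which contains another. We denote their number by $N$ and assume $N\ge2$.

- **MST.** Solutions are spanning trees, ignoring directions. The cost is the total weight.
- **Bottleneck core.** The graph is simple and undirected. A *core* is a nonempty edge set in which every vertex has degree zero or at least three. Solutions are the inclusion-minimal cores, and the cost of $F$ is $\max_{e\in F}w(e)$.
- **Bottleneck path.** The graph is directed, has no parallel edges, and has terminals $s\neq t$. Solutions are simple $s$–$t$ paths, and the cost is again the maximum weight.

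Allowing non-minimal cores would change nothing, since they can be pruned without looking at the weights.

In all three problems, we can test in polynomial time whether an edge set contains a solution. Every solution has at most $2n$ edges. For cores, this holds because deleting one edge of a minimal core leaves a 2-degenerate graph.

### 2.3 Universal Optimality

The *error* of a solution is its cost minus the minimum cost. Let $R(\mathcal A,G)$ be the supremum over $w$ of the expected error of $\mathcal A(G,w)$. Let $\mathrm{OPT}(G)$ be the infimum of $R(\cdot,G)$ over all mechanisms that meet the privacy requirement in question. As in [HT25], $\mathcal A$ is *universally optimal up to $f(n)$* if $R(\mathcal A,G)\le O(f(n))\cdot\mathrm{OPT}(G)$ for all $G$.

A mechanism is *efficient* if it runs in expected polynomial time. It is *strictly efficient* if it runs in polynomial time for every outcome of its coins.

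### 2.4 Known Results

**Fact 2.1** (Exponential mechanism [MT07], as stated in [HT25]). Suppose that the cost of each solution changes by at most $1$ between neighbors. Sampling with probability proportional to $e^{-\varepsilon\cdot\mathrm{cost}/2}$ is private and has expected error at most $2\ln N/\varepsilon$.

Thus $\mathrm{OPT}(G)=O(\log N)$ for both bottleneck problems and every $p$.

**Fact 2.2** ([HT25]). Let $D=\max|T\setminus T'|$ over spanning trees $T,T'$ of $G$. The MST computed after adding independent Laplace noise of scale $\sigma$ has expected error $O(\sigma D\log n)$. Under $\sim_1$, we have $\mathrm{OPT}(G)\ge\Omega(D/\varepsilon)-O(1)$.

Randomized ETH states that, for some $\beta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\beta v})$.

**Fact 2.3** (Isolation [CIKP08] followed by sparsification [IPZ01]). Under randomized ETH, there are $C,\beta>0$ for which the same holds for formulas with at most $Cv$ clauses and at most one satisfying assignment.

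**Fact 2.4** ([VV86]). There is a randomized polynomial-time map on circuits that preserves unsatisfiability. It sends each satisfiable circuit to a uniquely satisfiable one with inverse-polynomial probability.

**Fact 2.5** ([GS86], with the verifier's coins fixed as advice). Let $\mathcal S$ be a randomized algorithm with worst-case polynomial time. There are polynomial-size nondeterministic circuits that, given $x,y$ and a rational $\theta>0$, accept if $\Pr[\mathcal S(x)=y]\ge2\theta$ and reject if $\Pr[\mathcal S(x)=y]\le\theta$.

## 3 Simple Mechanism for All Three Problems

This section establishes the upper bounds in Table 1.

**Theorem 3.1.** *There are strictly efficient private mechanisms that are universally optimal up to $n^{1-1/p}\log n$ for both bottleneck problems under $\sim_p$, and up to $n\log n$ for MST under $\sim_{\rm rt}$.*

**Algorithm 3.2** (Noisy reverse-delete). Add independent Laplace noise of scale $\sigma$ to every weight. Scan the edges from heaviest to lightest noisy weight, deleting an edge whenever the remaining set would still contain a solution. Output what is left.

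For MST, this is Sealfon's mechanism. For bottleneck problems we use less noise, because the noisy weights are never released, as in [PRWZ25]. We first bound $\mathrm{OPT}$ from below.

**Lemma 3.3.** *Under pure privacy, $\mathrm{OPT}(G)\ge1/8$ for all three problems and all our relations.*

*Proof.* Choose solutions $F_1\ne F_2$ whose union $U$ is inclusion-minimal, and choose $e_i\in F_i\setminus F_{3-i}$. Let $w_i$ be $0$ on $U\setminus\{e_{3-i}\}$ and $1/2$ elsewhere. Then $w_1\sim_1w_2$, and both have minimum cost $0$.

No solution $F$ has cost $0$ under both. Otherwise $F\ne F_1$ and $F\cup F_1\subseteq U\setminus\{e_2\}$, contradicting minimality. So every output has error at least $1/2$ under $w_1$ or under $w_2$. Markov's inequality and privacy give $1\le2R+2e^\varepsilon R$ for $R=R(\mathcal A,G)$, and hence $R\ge1/8$. ∎

*Proof of Theorem 3.1.* For MST, take $\sigma=n/\varepsilon$. Route neighbors are within $\ell_1$ distance $n$, so the noisy weights are private. By Fact 2.2 and Lemma 3.3, the error is $O(nD\log n)$ and $\mathrm{OPT}(G)=\Omega(D)$.

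For bottleneck problems, put $h=2n$, $\tau=h^{-1/p}$ and $\sigma=3h\tau/\varepsilon$. Let $\hat w=w+z$ be the noisy weights, which almost surely have no ties. The output is $F$ exactly when
$$\max_{F\setminus F'}\hat w<\max_{F'\setminus F}\hat w\qquad\text{for every solution }F'\ne F.\tag{1}$$
Indeed, if the heaviest edge of $F\triangle F'$ lay in the output $F$, it would have been deleted, because $F'$ was still intact when it was scanned. Conversely, at most one solution satisfies (1).

By (1), the output has minimum cost under $\hat w$. Its expected error is therefore at most $2\,\mathbb E\|z\|_\infty=O(n^{1-1/p}\log n)$, and Lemma 3.3 gives the claimed factor.

For privacy, let $w'=w+\Delta$ with $\|\Delta\|_p\le1$. Let $\Delta^{\rm big}$ keep only the entries of absolute value above $\tau$. Then $\|\Delta^{\rm big}\|_1\le\tau^{1-p}=h\tau$ for finite $p$, and $\Delta^{\rm big}=0$ for $p=\infty$. Fix $F$ and set
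$$z'=z-\Delta^{\rm big}-2\tau\mathbf 1_F.$$
The vector $w'+z'$ is at most $\hat w-\tau$ on $F$ and at least $\hat w-\tau$ outside $F$, so (1) is preserved. The shift has $\ell_1$ norm at most $3h\tau$. It therefore changes the noise density by a factor of at most $e^\varepsilon$.

It remains to handle finite precision, which we do by mixing, as in [BV18]. Run the algorithm with $\varepsilon/2$ in place of $\varepsilon$. With probability $\beta=1/(8/\varepsilon+\|w\|_\infty)$, replace the scanning order by a uniformly random one. Both $\beta$ and $1-\beta$ change by a factor of at most $e^{\varepsilon/4}$ between neighbors, so the mixture is $(3\varepsilon/4,0)$-private. Mixing adds at most $2$ to the error, or $2n$ for MST. Every solution now has probability at least $\beta/m!$.

The mixture can be simulated within total variation distance $\eta$ in worst-case time polynomial in the input length and $\log(1/\eta)$. Taking $\eta=\varepsilon\beta/(20\,m!)$ changes each output probability by a factor within $1\pm\varepsilon/20$. The simulation is thus private and has the same asymptotic error. ∎

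## 4 Lower Bounds for Efficient Mechanisms

We now show that none of the exponents in Theorem 3.1 can be lowered.

**Theorem 4.1.** *Let $p>1$ and assume randomized ETH. No efficient mechanism for bottleneck core that is private for $\sim_p$ is universally optimal up to $o(n^{1-1/p}/\log n)$. This holds even on connected graphs of maximum degree $10$.*

**Theorem 4.2.** *Let $p>1$, $0<\gamma\le1-1/p$ and $\kappa\ge1$, and assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. There is no strictly efficient mechanism for bottleneck path that, whenever it is also given an integer $L\ge\ln N$ in unary, is private for $\sim_p$ and has error $O(L^\kappa n^{1-1/p-\gamma})$. In particular, no strictly efficient private mechanism is universally optimal up to $n^{1-1/p-\gamma}$.*

**Theorem 4.3.** *Let $0<\gamma\le1/2$ and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. No efficient mechanism for MST that is private for $\sim_{\rm rt}$ is universally optimal up to $n^{1-\gamma}$. For $(\varepsilon,\delta)$-privacy with $\delta\le n^{-1/2}$, the same holds with the factor $n^{1/2-\gamma}$.*

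The proofs use three lemmas that do not involve privacy (Lemmas 4.5–4.7). We state them where needed and prove them in Section 5. The first two theorems also rest on the following form of the packing argument.

**Lemma 4.4.** *Let $\mathcal A$ be a mechanism for a bottleneck problem that is private for $\sim_p$, and let $R=R(\mathcal A,G)<\infty$. Every solution $F$ satisfies*
$$\Pr[\mathcal A(G,0)=F]\ge\tfrac12\exp\big(-\varepsilon(2Rm^{1/p}+1)\big).$$

*Proof.* Take a rational $\alpha>2R$ and let $w=\alpha\mathbf 1_{E\setminus F}$. Then $F$ has cost $0$ and every other solution has cost $\alpha$. Hence $\mathcal A(G,w)=F$ with probability at least $1/2$. The vector $w$ is at most $\lceil\alpha m^{1/p}\rceil$ neighbor steps from $0$. Apply group privacy and let $\alpha\downarrow2R$. ∎

### 4.1 Bottleneck Cores

**Lemma 4.5.** *From a 3-CNF formula with $v\ge2$ variables and $c$ clauses, we can build in polynomial time a connected simple graph with $\Theta(v+c)$ vertices and maximum degree at most $10$. It has exactly $v$ minimal cores, plus one for each satisfying assignment. The assignment can be read from its core in polynomial time.*

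*Proof of Theorem 4.1.* Suppose that such a mechanism $\mathcal A$ exists, and take $C,\beta$ from Fact 2.3. Apply Lemma 4.5 to a uniquely satisfiable formula with at most $Cv$ clauses. Then $n,m=\Theta(v)$ and $N=v+1$. Fact 2.1 gives $R(\mathcal A,G)=o(n^{1-1/p})$.

By Lemma 4.4, $\mathcal A(G,0)$ reveals the satisfying assignment with probability $2^{-o(v)}$. For large $v$, this exceeds $q=2^{-\beta v/3}$.

Let $T=\mathrm{poly}(v)$ bound the expected running time. By Markov's inequality, a run cut off after $2T/q$ steps still succeeds with probability at least $q/2$. We make $\lceil4/q\rceil$ such runs and accept if one of them yields a satisfying assignment. This decides the formulas of Fact 2.3 with bounded error in time $2^{2\beta v/3}\mathrm{poly}(v)$, a contradiction. ∎

### 4.2 Bottleneck Paths

A *gadget* is a directed graph with distinct terminals $a,b,c,d$. A *linkage* is a pair of vertex-disjoint simple paths, one from $a$ to $b$ and one from $c$ to $d$.

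**Lemma 4.6.** *From a circuit, we can build in polynomial time a gadget whose linkages are in bijection with the satisfying assignments. The assignment can be read from its linkage in polynomial time. The gadget is a road network, and no edge leaves $b$.*

Let $Y_\nu$ and $Z_\nu$ be the sets of circuits of description length $\nu$ with exactly one and with no satisfying assignment, respectively. Descriptions may be padded. A list $\Phi=(\phi_j^0,\phi_j^1)_{j\le k}$ *encodes* $u\in\{0,1\}^k$ if $\phi_j^{u_j}\in Y_\nu$ and $\phi_j^{1-u_j}\in Z_\nu$ for every $j$.

**Lemma 4.7.** *Let $k=k(\nu)$ be a polynomial, and let $\mathcal S$ be a randomized algorithm with worst-case polynomial time. Suppose that, for all large $\nu$, we have $\Pr[\mathcal S(\Phi)=u]\ge4\cdot2^{-k}$ whenever $\Phi$ encodes $u$. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof of Theorem 4.2.* We turn such a mechanism $\mathcal A$ into an algorithm $\mathcal S$ as in Lemma 4.7.

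Given $\Phi$, give both circuits of each pair the same inputs, forcing any added inputs to be zero. Let $H_j$ be the gadget of
$$(\neg y_j\wedge\phi_j^0)\vee(y_j\wedge\phi_j^1),$$
where $y_j$ is a new variable. Let $M=M(\nu)\ge\nu$ be a polynomial bound on the numbers of vertices and edges of each gadget. Set $k=M^{\lceil(\kappa+2)/\gamma\rceil}$.

Form $G$ from $H_1,\dots,H_k$ by adding the edges $b_j\to a_{j+1}$ and $d_{j+1}\to c_j$ for $j<k$, and the *turning edge* $b_k\to c_k$. Put $s=a_1$ and $t=d_1$.

Suppose that $\Phi$ encodes $u$. Then each $H_j$ has exactly one linkage, and it has $y_j=u_j$. Consecutive gadgets are joined by one edge in each direction, so there are two kinds of simple $s$–$t$ paths.

- A path that uses the turning edge induces a linkage in every gadget. There is exactly one such path $P^*$, and it reveals $u$.
- Any other path reaches a deepest gadget $H_j$ and induces the unique linkage in each earlier gadget. It is determined by $j$ and its edges in $H_j$.

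Hence $N\le1+k2^M$, and we may take $L=O(M)$. Since $n,m=O(kM)$,
$$R(\mathcal A,G)\,m^{1/p}=O\big(M^\kappa(kM)^{1-\gamma}\big)=O(k/M).$$
By Lemma 4.4, $\mathcal A(G,0)$ outputs $P^*$ with probability $2^{-o(k)}$. This is at least $4\cdot2^{-k}$ for large $\nu$.

The algorithm $\mathcal S$ runs $\mathcal A(G,0)$ with its polynomial time limit. If the output is an $s$–$t$ path through the turning edge, $\mathcal S$ returns the values $y_j$ read from it. Otherwise it returns $0^k$. Lemma 4.7 now gives a contradiction.

The last statement of the theorem follows from Fact 2.1, with $\kappa=1$. ∎

### 4.3 Minimum Spanning Trees

Let $H$ be a gadget from Lemma 4.6 with $M$ vertices. We define road networks $G_j$, each with an entry and an exit.

The network $G_0$ is a triangle. It has a *direct* edge from the entry to the exit, and a two-edge *detour* between them. The network $G_{j+1}$ consists of a copy of $H$, two copies $G',G''$ of $G_j$, and the edges
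$$b\to\mathrm{entry}(G'),\qquad\mathrm{exit}(G')\to\mathrm{entry}(G''),\qquad\mathrm{exit}(G'')\to c.$$
Its entry is $a$ and its exit is $d$.

For a power of two $k\ge2$, let $G=G_{\log_2k}$. It has $n\le2kM$ vertices and contains $k$ disjoint copies of $G_0$, which we call its triangles.

**Lemma 4.8** (following [BHK04]). *If $H$ has a linkage, then some route traverses all $k$ triangles, and it may use either branch in each. Otherwise, every route has $O(M\log k)$ edges.*

*Proof.* The first claim follows by induction, using the linkage in every copy of $H$.

Suppose that $H$ has no linkage. An entry-to-exit route of $G_{j+1}$ stays in the top copy of $H$, since leaving at $b$ and returning at $c$ would give a linkage. So entry-to-exit routes of every $G_j$ have at most $M$ vertices.

Let $h_j$ be the largest number of vertices on a route of $G_j$ that starts at the entry or ends at the exit. A route starting at the entry of $G_{j+1}$ enters each of $G',G''$ at most once, and ends inside at most one of them. Routes ending at the exit are symmetric. Thus $h_{j+1}\le2M+\max(h_j,M)$, and so $h_j\le(2j+1)M$.

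Finally, consider the smallest subnetwork that contains a given route. If it is a triangle, we are done. Otherwise it is a copy of some $G_{j+1}$, and the route meets each of $G',G''$ in at most two pieces. Each piece starts at an entry or ends at an exit, so the route has at most $M+4h_j$ vertices. ∎

**Lemma 4.9.** *Suppose that $H$ has a linkage and $k\ge256$. There is an efficiently samplable distribution of weights on which every mechanism private for $\sim_{\rm rt}$ has expected error at least $k^2/128$. There is another on which every $(\varepsilon,k^{-1/2})$-private mechanism has expected error at least $k^{3/2}/128$. Both samplers use only $G$ and the list of its triangles.*

*Proof.* For $u\in\{-k,\dots,k\}^k$, define $w_u$ as follows. In triangle $i$, the direct edge has weight $u_i/2$ and each detour edge has weight $-u_i/2$. All other edges have weight $2k$.

If $\|u-u'\|_\infty\le1$, then $w_u-w_{u'}=\frac12(\mathbf 1_Q-\mathbf 1_{Q'})$ for two routes from Lemma 4.8 that differ only in their branches. Hence $w_u\sim_{\rm rt}w_{u'}$.

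Given a spanning tree, let $\hat z_i=-1$ if it contains the direct edge of triangle $i$, and $\hat z_i=1$ otherwise. The weight of the tree is $2k(n-1)$ plus the sum of $w_u(e)-2k$ over its triangle edges. An MST takes two lightest edges from every triangle, so the error is a sum of nonnegative contributions, one per triangle.

If $u_i\hat z_i<0$, triangle $i$ contributes at least $|u_i|$. Indeed, a wrong pair of edges costs exactly $|u_i|$, and taking fewer than two edges costs at least $2k-|u_i|/2$. Therefore
$$\text{error}\ \ge\ \tfrac12\big(\|u\|_1-\langle u,\hat z\rangle\big).\tag{2}$$

For pure privacy, let $u=Az$, where $A=k/16$ and $z$ is uniform in $\{\pm1\}^k$. On input $w_0$ the output is independent of $z$, so $\Pr[\langle z,\hat z\rangle\ge k/2]\le e^{-k/8}$ by Hoeffding's inequality. On input $w_u$, group privacy bounds this probability by $e^{A-k/8}\le1/2$. By (2), the expected error is at least $Ak/8=k^2/128$.

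For approximate privacy, we use a fingerprinting argument in the style of [BUV14]. Let $u=z^1+\dots+z^A$, where $A=k/256$ and the $z^j$ are independent uniform sign vectors. Fix $j$, and let $\hat z'$ be decoded from a run on $w_{u-z^j}$. It is independent of $z^j$, so privacy gives
$$\mathbb E|\langle z^j,\hat z\rangle|\le e^\varepsilon\,\mathbb E|\langle z^j,\hat z'\rangle|+k^{-1/2}\cdot k\le4\sqrt k.$$
Summing over $j$ gives $\mathbb E\langle u,\hat z\rangle\le k^{3/2}/64$. Khintchine's inequality gives $\mathbb E\|u\|_1\ge k\sqrt A/2=k^{3/2}/32$. Now apply (2). ∎

*Proof of Theorem 4.3.* Let $\theta=1$ for pure privacy and $\theta=1/2$ for approximate privacy. Suppose that an efficient $\mathcal A$ is universally optimal up to $n^{\theta-\gamma}$. Given a circuit, build $H$, and then build $G$ with $k$ the least power of two above $M^{\lceil4/\gamma\rceil}$.

If the circuit is satisfiable, $\mathcal A$ has expected error at least $k^{1+\theta}/128$ on the distribution from Lemma 4.9. Here we use $\delta\le n^{-1/2}\le k^{-1/2}$.

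If it is unsatisfiable, Lemma 4.8 shows that route neighbors are within $\ell_1$ distance $O(M\log k)$. Laplace noise of scale $O(M\log k)$ is then private, and Fact 2.2 gives $\mathrm{OPT}(G)=O(kM^2\log^2k)$. Consequently,
$$R(\mathcal A,G)=O\big(k^{1+\theta-\gamma}M^3\log^2k\big)=o(k^{1+\theta}).$$

The error of each run is efficiently computable and at most $3kn$. Averaging polynomially many runs therefore distinguishes the two cases with high probability. Cutting off the computation at a large constant times its expected time bound gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## 5 Hiding a Solution in the Topology

This section supplies the three postponed proofs.

### 5.1 Cores via Closure Rules

*Proof of Lemma 4.5.* The *items* are the $2v$ literals and a root $r$. A *rule* $(a;B)$ requires that a set containing the item $a$ also contains an item of $B$. We use the following rules:

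- $(r;\{x,\bar x\})$ for every variable $x$;
- $(r;C)$ for every clause $C$;
- $(\ell;\{r,\bar\ell\})$ for every literal $\ell$.

Call a set of items *closed* if it obeys all rules. Each pair $\{x,\bar x\}$ is closed. A nonempty closed set that contains no such pair contains $r$, by the third rule. By the first two rules, its literals form a satisfying assignment. Conversely, $r$ together with a satisfying assignment is closed. None of these sets contains another, so they are exactly the minimal nonempty closed sets.

The graph has one vertex for each rule and one cycle for each item. Each cycle vertex has exactly one further edge, which leads to a rule vertex. The vertex of rule $(a;B)$ is joined to one vertex on the cycle of $a$, and to three vertices on the cycle of each item of $B$.

Every item lies in some $B$, so all cycles have length at least three. Every rule vertex is adjacent to the cycle of $r$, so the graph is connected. Its degrees are at most $10$, and it has $\Theta(v+c)$ vertices.

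Let $E_a$ be the set of edges that touch the cycle of $a$. These sets partition $E$. Cycle vertices have degree three, so a core that meets $E_a$ contains all of it.

In $\bigcup_{a\in X}E_a$, the vertex of rule $(a;B)$ has degree $[a\in X]+3|B\cap X|$. This is zero or at least three exactly when $X$ obeys the rule. Thus cores correspond to nonempty closed sets, and the correspondence preserves inclusion. ∎

### 5.2 Linkages via Switches

We need an exact bijection here. Two linkages per gadget would create $2^k$ paths in Section 4.2 and erase the gap.

*Proof of Lemma 4.6.* We proceed in three steps.

*From circuits to triples.* Write the circuit using binary AND gates and negations. For a gate with input literals $x,y$, add variables $u_{00},u_{01},u_{10},u_{11}$. Require exactly one true entry in each of the triples
$$(\bar x,u_{10},u_{11}),\qquad(x,u_{00},u_{01}),\qquad(\bar y,u_{01},u_{11}).$$
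These conditions hold exactly when $u_{ij}=[x=i\text{ and }y=j]$ for all $i,j$. So $u_{11}$ represents the gate. For the output literal $o$, add the triple $(o,\bar o,\bar o)$, which forces $o$ to be true. Solutions of this system are in bijection with satisfying assignments.

*From triples to paired edges.* Build an acyclic graph $\Gamma$ by joining the following blocks in series.

- For each triple, take three parallel *test edges*, labeled by its entries.
- For each two positions of a triple, with entries $\ell,\ell'$, take four test edges labeled $\ell,\bar\ell,\ell',\bar\ell'$. Wire them so that a path takes one of the first two and then one of the last two. Each combination gives exactly one path, except $(\ell,\ell')$, which gives none.
- For each variable, take two parallel paths, called *tracks*, one for each truth value.

Each test edge has its own *partner edge*, placed on the track that makes its label false. Call a source-to-sink path *legal* if it never uses both a test edge and its partner.

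The tracks of a legal path define an assignment, and the path can use only test edges with true labels. It can cross the four blocks of a triple exactly when one entry is true and no two are. In that case it can do so in only one way, which uses every test edge with a true label. Hence legal paths are in bijection with solutions, and each uses *exactly* one edge from every pair.

Now replace every edge by a path of three edges, whose middle edge takes over its role in a pair. Write the pairs as $(y_0^i\to z_0^i,\ y_1^i\to z_1^i)$ for $i=1,\dots,q$. These endpoints are all distinct, and each has in-degree and out-degree one in $\Gamma$.

*From paired edges to linkages.* Add vertices $f_0,\dots,f_q$ and $g_0,\dots,g_q$, and $x_0^i,x_1^i$ for each $i$. For every $i$ and $j\in\{0,1\}$, add the edges
$$f_{i-1}\to x_j^i\to y_j^i\to f_i,\qquad g_i\to z_j^i\to x_{1-j}^i\to g_{i-1}.$$
Add an edge from $f_q$ to the source of $\Gamma$. Let $a=f_0$, $c=g_q$, $d=g_0$, and let $b$ be the sink of $\Gamma$. The underlying undirected graph is simple and connected.

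Let $(P,Q)$ be a linkage. Suppose that $f_{i-1}\in P$ and $g_{i-1}\in Q$, which holds for $i=1$. Then:

1. $P$ continues to some $x_j^i$, so $Q$ enters $g_{i-1}$ from $x_{1-j}^i$.
2. The out-neighbors of $x_j^i$ are $g_{i-1}$ and $y_j^i$, so $P$ continues to $y_j^i$.
3. The in-neighbors of $x_{1-j}^i$ are $f_{i-1}$ and $z_j^i$, so $Q$ comes from $z_j^i$.
4. Neither path can use $y_j^i\to z_j^i$. So $P$ continues to $f_i$, and $Q$ comes from $g_i$.

By induction, $Q$ and the part of $P$ up to $f_q$ are determined by one bit $j$ per pair. They cover all new vertices and block one edge of each pair. The rest of $P$ is therefore a legal path of $\Gamma$.

Conversely, a legal path leaves exactly one edge of each pair unused, and it avoids both ends of that edge. It thus extends to exactly one linkage. ∎

### 5.3 Short Refutations via Guessing

*Proof of Lemma 4.7.* By Fact 2.5, there is a polynomial-size nondeterministic circuit $V(\Phi,u)$ that accepts if $\Pr[\mathcal S(\Phi)=u]\ge4\cdot2^{-k}$ and rejects if this probability is at most $2\cdot2^{-k}$. For any $\Phi$, it accepts at most half of the strings $u$.

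Fix distributions $\mu_Y$ on $Y_\nu$ and $\mu_Z$ on $Z_\nu$. For $i=0,\dots,k$, define hybrid $i$ by drawing a uniform $u$ and then, independently for each $j$:

- $\phi_j^{u_j}$ from $\mu_Y$;
- $\phi_j^{1-u_j}$ from $\mu_Y$ if $j\le i$, and from $\mu_Z$ otherwise.

In hybrid $0$, the list $\Phi$ encodes $u$, so $V$ always accepts. In hybrid $k$, the list is independent of $u$, so $V$ accepts with probability at most $1/2$. The acceptance probability therefore drops by at least $1/(2k)$ between some two consecutive hybrids.

These two hybrids differ in one circuit. Fixing $u$ and all other circuits suitably gives a nondeterministic circuit $W$, no larger than $V$, with
$$\Pr_{z\sim\mu_Z}[W\text{ accepts }z]-\Pr_{y\sim\mu_Y}[W\text{ accepts }y]\ge\frac1{2k}.$$

Consider the game in which one player picks such a restriction $W$ of $V$, the other picks $(y,z)\in Y_\nu\times Z_\nu$, and the payoff is $W(z)-W(y)$. The expected payoff depends only on the marginals of $(y,z)$. By the minimax theorem, some distribution over $W$ accepts every $z$ with probability at least $1/(2k)$ higher than every $y$.

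Draw $O(k^2\nu)$ circuits from this distribution. By Hoeffding's inequality, some such sample estimates all $2^\nu$ acceptance probabilities within $1/(5k)$. So there is a threshold that the number of accepting circuits reaches on all of $Z_\nu$ and nowhere on $Y_\nu$. Guessing that many accepting computations gives a polynomial-size nondeterministic circuit that accepts $Z_\nu$ and rejects $Y_\nu$.

Finally, fix polynomially many random strings for the map of Fact 2.4, so that every satisfiable circuit of a given length has a uniquely satisfiable image. Pad all images to a common length $\nu$. A circuit is unsatisfiable exactly when all its images are accepted. Hence $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which is equivalent to the claim. ∎

## 6 Expected Polynomial Time via the Exponential Mechanism

We close by showing that the first statement of Theorem 4.2 needs worst-case running time. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the guarantee below is therefore achievable in expected polynomial time but not in worst-case polynomial time.

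**Theorem 6.1.** *There is a mechanism for bottleneck path that, given an integer $L\ge\ln N$ in unary, is private for $\sim_\infty$, has error $O(L^2)$, and runs in expected polynomial time.*

*Proof.* Let $K=4L+2\ln(2/\varepsilon)$, and define $\lambda$ by $e^{2\lambda}=1+\varepsilon/K$. Then $\lambda=\Theta(1/L)$ and $\lambda\le\varepsilon/2$. We mix a fast sampler with a slow one.

For a prefix $Q$ of a solution, let $c_w(Q)$ be the least cost of a solution that extends $Q$. It is computable in polynomial time and changes by at most $1$ between neighbors. The fast sampler grows a path from $s$. Among the edges $e$ for which $Q+e$ extends to a solution, it picks one with probability proportional to $e^{-\lambda c_w(Q+e)}$. Let $\pi_w$ be its output distribution.

Suppose that a step has probability $x$ under $w$ and $x'$ under a neighbor $w'$. Then
$$1/x'-1\le e^{2\lambda}(1/x-1)\le(1/x)^{e^{2\lambda}}-1,$$
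where the second inequality is Bernoulli's. We also have $x\le e^{-\lambda(c_w(Q+e)-c_w(Q))}$. Multiplying over the steps gives
$$\pi_{w'}(P)\ge\pi_w(P)^{1+\varepsilon/K},\qquad\pi_w(P)\le e^{-\lambda\,\mathrm{error}_w(P)}.\tag{3}$$
By the second inequality, the expected error is at most $1/\lambda$ times the entropy of $\pi_w$, and so at most $L/\lambda$.

The slow sampler lists all paths by backtracking, in time $N\cdot\mathrm{poly}(n)$. It then runs the exponential mechanism with privacy parameter $\lambda$. Its distribution $\rho_w$ has expected error at most $2L/\lambda$, and (3) gives
$$\rho_w(P)\ge e^{-L}e^{-\lambda\,\mathrm{error}_w(P)/2}\ge e^{-L}\sqrt{\pi_w(P)}.$$

We sample from $\mu_w=(1-e^{-L})\pi_w+e^{-L}\rho_w$. The expected error is $O(L^2)$, and the expected time is polynomial because $e^{-L}N\le1$. Each random choice can be made exactly by comparing cumulative probabilities with a lazily drawn uniform number.

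For privacy, fix $P$ and neighbors $w,w'$. If $\pi_w(P)\ge e^{-K}$, then (3) gives $\pi_w(P)\le e^\varepsilon\pi_{w'}(P)$. The same bound holds for $\rho$, and hence for $\mu$. Otherwise,
$$\pi_w(P)\le e^{-K/2}\sqrt{\pi_w(P)}\le\tfrac\varepsilon2e^{-L}\rho_w(P),$$
and so
$$\mu_w(P)\le(1+\tfrac\varepsilon2)e^{-L}\rho_w(P)\le e^{\varepsilon/2+\lambda}e^{-L}\rho_{w'}(P)\le e^\varepsilon\mu_{w'}(P).\qquad∎$$
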